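# A phase transition in the value of the insurance business under the Cramér–Lundberg model with random coefficients

Claude

*Autonomous unpublished manuscript*

We ask how much the insurance business improves the mean-variance frontier of an insurer (she) under the Cramér–Lundberg model. Claims are bounded, the interest rate is deterministic, investment is restricted to a convex cone, and the bounded random market coefficients may depend on past claims. Let $S$ and $S_\circ$ be her maximal Sharpe ratios over the horizon $T$ with and without the business, and let $\kappa$ be the squared Sharpe ratio of the business per unit time. If the market ignores the claims, then $(1+S^2)/(1+S_\circ^2)=e^{\kappa T}$. We determine, up to factors independent of $T$, the infimum and supremum of this ratio over all markets whose squared Sharpe ratio stays in a band of width $\Delta$. The infimum has order $e^{(\kappa-\Delta)T}$ if $\Delta<\kappa$, has order $T^2$ if $\Delta=\kappa$, and is bounded if $\Delta>\kappa$. Under diffusion scaling of the claims it is given by an explicit Brownian functional, with a relative error that vanishes uniformly in $T$. The efficient strategy has no such threshold. For every $\Delta>0$ and every sufficiently long horizon, some market makes full reinsurance efficient until a final period whose length has an exponential tail, uniformly in $T$.

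**Keywords:** Mean-variance investment-reinsurance; claim-dependent coefficients; stochastic Riccati equation; Sharpe ratio; phase transition; full reinsurance

**Mathematics Subject Classification (2020)** 93E20; 91G05; 91G10; 60H30

## 1 Introduction

For a mean-variance insurer, retained insurance risk is one more asset with a positive risk premium. Bäuerle [3] and Bai and Zhang [2] solve her problem under the Cramér–Lundberg model with constant coefficients. In that setting the squared instantaneous Sharpe ratios of the insurance business and the stock market add up, and for any target above the riskless wealth she always retains some insurance risk.

Shi and Xu [16] let the excess return and volatility rates depend on the whole past, including the claims. They express the efficient strategy and frontier through a stochastic Riccati equation (SRE) with jumps, and prove its unique solvability. Its solution is an opportunity process in the sense of Černý and Kallsen [6] and Czichowsky and Schweizer [7]. Their model contains a particular kind of dependence. Stock prices never jump at a claim, so the two sources of return are instantaneously uncorrelated. A claim can only change future investment opportunities, which creates a hedging demand in the sense of Merton [13].

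The aim of this paper is to answer the following question: *can this indirect dependence make the insurance business worthless?* Other mechanisms have received attention. Liang, Bi, Yuen and Zhang [12] and Ceci, Colaneri and Cretarola [5] consider common shocks to claims and prices. Pham, Wei and Zhou [14] and Deng and Pang [8] study how diversification suffers from an ambiguous instantaneous correlation. In the model of [16] that correlation is known to be zero, and to our knowledge the question has not been raised.

We measure the business by $\mathcal G=\sqrt{(1+S^2)/(1+S_\circ^2)}$. Suppose the squared Sharpe ratio of the market stays in a band of width $\Delta$. Estimating the two frontiers separately gives only $\max\{1,e^{(\kappa-\Delta)T/2}\}\le\mathcal G\le e^{(\kappa+\Delta)T/2}$. Under the assumptions of [16], our main result is that
$$
\inf_{\text{markets}}\mathcal G\;\asymp\;1+\kappa\int_0^Te^{(\kappa-\Delta)s/2}ds,
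$$
with explicit constants independent of $T$. Thus a market can keep the value of the business bounded over all horizons if and only if $\Delta>\kappa$. This threshold involves only two moments of the claim distribution. At the threshold, $\mathcal G$ grows at least linearly in every market, although the separate estimates give no growth at all. We also find the exact constants in the small-claim limit, and show that the supremum of $\mathcal G$ has order $e^{(\kappa+\Delta)T/2}$.

The difficulty is to compare two constrained control problems in an arbitrary, incomplete, non-Markovian market. We pair a strategy of the investor who has no insurance business with the dual process of the insurer. Their logarithmic ratio is a scalar process $\xi$, and $\mathcal G$ is controlled by an expectation of $\cosh\xi_T$. The market can steer $\xi$ only at a bounded speed, while the claims force it to fluctuate. The small-claim limit is the classical problem of steering a Brownian motion to the origin with a bounded drift; see Ikeda and Watanabe [11] and Beneš, Shepp and Witsenhausen [4]. We borrow its bang-bang solution.

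Finally, we show that an arbitrarily narrow band suffices to drive the insurer out of the business for almost all of a long horizon. Here we run the SRE forward and read off the market from its state, a device familiar from contract theory (Sannikov [15]).

Section 2 sets up the model and the problem. Section 3 carries out the reduction to $\xi$. Section 4 gives the results on the frontier, and Section 5 those on the strategy. Section 6 concludes. The longer proof of Theorem 4.2 is in Appendix A.

## 2 Problem formulation

We use the model of [16]. Let $W$ be an $n$-dimensional Brownian motion. Claims $Y_1,Y_2,\dots$ with law $\nu$ arrive according to a Poisson process $N$ of intensity $\lambda>0$. They are recorded by a Poisson random measure $\gamma$, independent of $W$, and $\tilde\gamma(dt,dy)=\gamma(dt,dy)-\lambda\nu(dy)dt$. The filtration is the augmented one generated by $W$ and $\gamma$. We assume that $\nu$ is carried by a bounded interval $[0,y^*]$, and put $b_Y=\int y\,d\nu>0$ and $\sigma_Y^2=\int y^2d\nu$.

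Fix $m\le n$ and a closed convex cone $\Pi\ne\{0\}$ in $\mathbb R^m$. A *market* is a pair of bounded predictable processes, $\mu$ in $\mathbb R^m$ and $\sigma$ in $\mathbb R^{m\times n}$, with $\sigma\sigma^\top$ uniformly positive definite. A strategy $(\pi,q)$ is admissible if it is predictable and square integrable, with portfolio $\pi\in\Pi$ and retention $q\ge0$. The wealth satisfies
$$
dX_t=(r_tX_t+\pi_t^\top\mu_t+bq_t+a)dt+\pi_t^\top\sigma_tdW_t-q_t\int y\,\tilde\gamma(dt,dy).
$$
Here $r$ is bounded and deterministic, $b=\lambda b_Y\eta_r$, $a=\lambda b_Y(\eta-\eta_r)$, and $\eta_r\ge\eta>0$ are the safety loadings of the reinsurer and the insurer. The choice $q=0$ is full reinsurance. Set
$$
u^*=\frac{b}{\lambda\sigma_Y^2},\qquad \kappa=bu^*=\frac{b^2}{\lambda\sigma_Y^2},\qquad \delta=u^*y^*.
$$
Since $\sigma_Y^2\le y^*b_Y$, we have $\eta_r\le\delta$.

Let $\theta=\sigma^\top(\sigma\sigma^\top)^{-1}\mu$ and $\mathcal C_t=\sigma_t^\top\Pi$. The projection onto this closed convex cone satisfies
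$$
v^\top(\operatorname{Proj}z-z)\ge0\ \text{ for all }v\in\mathcal C_t,\quad\text{with equality for }v=\operatorname{Proj}z. \tag{2.1}
$$
The squared instantaneous Sharpe ratio of the market is
$$
k_t=|\operatorname{Proj}\theta_t|^2=\max_{w\in\mathcal C_t}\big(2w^\top\theta_t-|w|^2\big).
$$

Let $S$ be the maximal Sharpe ratio of $X_T-X_T^{0}$, where $X^0$ is the riskless wealth under $(\pi,q)=(0,0)$. This is the slope of the efficient frontier. Let $S_\circ\ge0$ be the same quantity under the restriction $q\equiv0$. Because the constraints are conic, neither depends on $r$. The *shortfall* of an admissible strategy is
$$
D_t=1-\int_0^t\Big[(\pi^\top\mu+bq)ds+\pi^\top\sigma dW-q\int y\,\tilde\gamma(ds,dy)\Big].
$$
It satisfies $\mathbb E\sup_tD_t^2<\infty$. Minimizing first over nonnegative multiples of a strategy gives
$$
\frac1{1+S^2}=\inf_{(\pi,q)}\mathbb E D_T^2,\qquad p_\circ:=\frac1{1+S_\circ^2}=\inf_{(\pi,0)}\mathbb E D_T^2 .
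$$

For a positive process $V$, we define the *growth rate* $\mathsf g[V]$ by requiring $V-\int V_-\,\mathsf g[V]\,dt$ to be a local martingale. For a proportional strategy $\sigma^\top\pi=wD_-$, $q=uD_-$, with $w\in\mathcal C$ and $u\ge0$, Itô's formula gives
$$
\mathsf g[D^2]=\big(|w|^2-2w^\top\theta\big)+\big(\lambda\sigma_Y^2u^2-2bu\big). \tag{2.2}
$$
The two brackets have minima $-k$ and $-\kappa$, attained at $w=\operatorname{Proj}\theta$ and $u=u^*$. Bounded $(w,u)$ give admissible strategies.

The efficient frontier in [16] involves only the second of the two SREs there. After multiplying its solution by $e^{-2\int_t^Tr_sds}$, that equation reads
$$
dP_t=P_{t-}\Big[\Big(|\hat w_t|^2+\lambda\hat u_t^2\int y^2R_t\,d\nu\Big)dt+\ell_t^\top dW_t+\int(R_t(y)-1)\tilde\gamma(dt,dy)\Big],\quad P_T=1, \tag{2.3}
$$
where
$$
\hat w_t=\operatorname{Proj}(\theta_t+\ell_t),\qquad 
\hat u_t=\frac{\big((1+\eta_r)b_Y-\int yR_t\,d\nu\big)^+}{\int y^2R_t\,d\nu}. \tag{2.4}
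$$

**Theorem 2.1** (Shi and Xu [16, Theorems 3.3, 3.7 and 4.2]). *For every market, (2.3) has a unique solution $(P,\ell,R)$ with $\ell$ square integrable and with $P$ and $R$ bounded above and below by positive constants. The proportional strategy $(\hat w,\hat u)$ is admissible. Its shortfall $\hat D$ is positive, and $\mathbb E\hat D_T^2=P_0=1/(1+S^2)$. For every target mean above $X_T^0$, the efficient retention is $\hat u_t$ times a strictly positive process.*

We define the *gain* from the insurance business by
$$
\mathcal G=\sqrt{\frac{1+S^2}{1+S_\circ^2}}=\sqrt{\frac{p_\circ}{P_0}}\ \ge1 .
$$
If the coefficients depend only on $W$, then $R=1$ and $\hat u=u^*$. In that case $P_te^{\kappa(T-t)}$ solves the SRE of Hu and Zhou [10] for the problem with $q\equiv0$, so $\mathcal G=e^{\kappa T/2}$.

Fix $0\le\underline k\le\overline k$, and let $\mathcal M$ be the set of markets with $\underline k\le k_t\le\overline k$. Our problem is to
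$$
\text{determine}\qquad \underline{\mathcal G}(T)=\inf_{\mathcal M}\mathcal G\qquad\text{and}\qquad \overline{\mathcal G}(T)=\sup_{\mathcal M}\mathcal G. \tag{2.5}
$$
We write
$$
\Delta=\overline k-\underline k,\quad k_0=\frac{\underline k+\overline k}2,\quad \beta=\frac\Delta\kappa,\quad \varepsilon=\frac{\kappa-\Delta}2,\quad I(T)=\int_0^Te^{\varepsilon s}ds .
$$

Every predictable process $k$ with values in $[\underline k,\overline k]$ comes from a market in $\mathcal M$. Indeed, fix a unit vector $\mathbf e\in\Pi$ and take $\sigma=(I_m,0)$ and $\mu=\sqrt k\,\mathbf e$. Then $\theta=\sqrt k\,\sigma^\top\mathbf e\in\mathcal C$. We call this the *standard market* of $k$.

## 3 Auxiliary problem and its estimates

### 3.1 The dual process

Fix a market in $\mathcal M$ and put $\hat Z=P\hat D/P_0$. This is the usual dual process of mean-variance theory (compare [6, 17]). We derive the properties that we need.

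**Lemma 3.1.** *Let $\hat\zeta=\hat w-\ell$ and $\hat\phi(y)=R(y)(1+\hat uy)$. Then $\hat\phi$ is bounded above and below by positive constants,*
$$
d\hat Z=\hat Z_-\Big[-\hat\zeta^\top dW+\int(\hat\phi-1)\,\tilde\gamma(dt,dy)\Big],\qquad \mathbb E\hat Z_T^2=1/P_0,
$$
*and*
$$
v^\top(\hat\zeta-\theta)\ge0\ \ (v\in\mathcal C),\qquad \lambda\int y(\hat\phi-1)d\nu\ge b. \tag{3.1}
$$
*Moreover $|\hat\zeta|^2\ge k$, $\mathsf g[\hat Z^2]\ge|\hat\zeta|^2+\kappa$, and*
$$
e^{-(\overline k+\kappa)(T-t)}\le P_t\le e^{-(\underline k+\kappa)(T-t)}. \tag{3.2}
$$

**Proof:** The bounds on $\hat\phi$ follow from those on $R$ and on the claims. The inequalities (3.1) follow from (2.1) and (2.4), which also give
$$
\hat w^\top(\hat\zeta-\theta)+\hat u\Big(\lambda\int y(\hat\phi-1)d\nu-b\Big)=0 .
$$
By the product rule, the left side equals $\mathsf g[P\hat D]$. This yields the dynamics of $\hat Z$. A second application shows that the same expression equals $\mathsf g[\hat Z\hat D]$. Hence $P\hat D^2$ is a local martingale. It is dominated by a multiple of $\sup_t\hat D_t^2$, so it is a martingale. Therefore
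$$
\mathbb E[\hat D_T^2\mid\mathcal F_t]=P_t\hat D_t^2,\qquad \mathbb E[\hat Z_T^2\mid\mathcal F_t]=\hat Z_t^2/P_t. \tag{3.3}
$$

Taking $v=\operatorname{Proj}\theta$ in (3.1) and using the Cauchy–Schwarz inequality gives $|\hat\zeta|^2\ge k$. Similarly, the second part of (3.1) gives $\lambda\int(\hat\phi-1)^2d\nu\ge\kappa$, so $\mathsf g[\hat Z^2]\ge|\hat\zeta|^2+\kappa$. Together with (2.2), this shows that $e^{(\overline k+\kappa)t}\hat D_t^2$ and $e^{-(\underline k+\kappa)t}\hat Z_t^2$ are submartingales. Now (3.2) follows from (3.3). □

### 3.2 Reduction to a scalar process

**Definition 3.2.** A *test pair* for a market is a pair of positive processes with $D_0=Z_0=1$, $\mathbb E\sup_t(D_t^2+Z_t^2)<\infty$ and
$$
dD=D\big(\mathsf g[D]dt-w^\top dW\big),\qquad dZ=Z_-\Big(\mathsf g[Z]dt-\zeta^\top dW+\int(\phi-1)\tilde\gamma(dt,dy)\Big),
$$
where $\phi$ is bounded above and below by positive constants, and
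$$
\mathsf g[DZ]=0,\qquad \mathsf g[D^2]\ge-k,\qquad \mathsf g[Z^2]\ge k+\kappa,\qquad \lambda\int y(\phi-1)d\nu\ge b. \tag{3.4}
$$

For a test pair, $DZ$ is a dominated local martingale, hence a martingale. Given $c\in\mathbb R$, define a probability and a scalar process by
$$
d\mathbb Q=D_TZ_T\,d\mathbb P,\qquad \xi_t=c+\log\frac{Z_t}{D_t}-\Big(k_0+\frac\kappa2\Big)t .
$$
With $c'=c-(k_0+\kappa/2)T$, we have
$$
\mathbb E^{\mathbb Q}\cosh\xi_T=\tfrac12\big(e^{c'}\mathbb EZ_T^2+e^{-c'}\mathbb ED_T^2\big)\ge\sqrt{\mathbb ED_T^2\;\mathbb EZ_T^2}, \tag{3.5}
$$
with equality for one value of $c$. The auxiliary problem is to minimize the left side. The next two lemmas link it to (2.5).

**Lemma 3.3.** *For every market in $\mathcal M$, $\mathcal G$ is at least the infimum of $\mathbb E^{\mathbb Q}\cosh\xi_T$ over all test pairs and all $c$.*

**Proof:** A shortfall with $q\equiv0$ is continuous. Stopping it at zero does not increase $\mathbb ED_T^2$. Multiplying the portfolio by $1-s$, where $0<s<1$, then replaces $D$ by $(1-s)D+s$. Hence $p_\circ$ is the infimum of $\mathbb ED_T^2$ over shortfalls that have $q\equiv0$ and a positive lower bound.

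Fix such a $D$, with $w=\sigma^\top\pi/D\in\mathcal C$. By (2.2) and Lemma 3.1, the three processes
$$
\alpha_1=|w|^2-2w^\top\theta+k,\qquad \alpha_2=|\hat\zeta|^2-k,\qquad \alpha_0=\mathsf g[D\hat Z]=w^\top(\hat\zeta-\theta)
$$
are nonnegative. They satisfy $\alpha_1+\alpha_2-2\alpha_0=|w-\hat\zeta|^2\ge0$. Put $d_1=\min\{\alpha_0,\alpha_1/2\}$ and $d_2=\alpha_0-d_1$. Then $0\le2d_i\le\alpha_i$ for $i=1,2$, and so
$$
\Big(D\,e^{-\int_0^\cdot d_1ds},\ \hat Z\,e^{-\int_0^\cdot d_2ds}\Big)
$$
is a test pair. For the best $c$, (3.5) gives $\mathbb E^{\mathbb Q}\cosh\xi_T\le(\mathbb ED_T^2/P_0)^{1/2}$. Take the infimum over $D$. □

**Lemma 3.4.** *In the standard market of $k$ there is a test pair with $w=\zeta=\theta$, $\phi(y)=1+u^*y$, and equality throughout (3.4). For this pair and $c=0$,*
$$
d\xi_t=\Big(k_t-k_0-\frac\kappa2-\frac{\kappa}{\eta_r}\Big)dt+\int\log(1+u^*y)\,\gamma(dt,dy),\qquad\xi_0=0, \tag{3.6}
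$$
*and $\mathcal G\le\mathbb E^{\mathbb Q}\cosh\xi_T$.*

**Proof:** Let $D$ be the shortfall of the proportional strategy $(\theta,0)$, and take $\mathsf g[Z]=0$. The equalities in (3.4) and the equation (3.6) follow from Itô's formula and $\lambda u^*b_Y=\kappa/\eta_r$.

Clearly $p_\circ\le\mathbb ED_T^2$. If $D'$ is the shortfall of any admissible $(\pi,q)$, then $ZD'$ has zero drift and is dominated by an integrable variable. So $\mathbb E[Z_TD_T']=1$. The Cauchy–Schwarz inequality gives $1/P_0\le\mathbb EZ_T^2$, which is the bound of Hansen and Jagannathan [9]. Now apply (3.5). □

### 3.3 The drift estimate

Fix a test pair for a market in $\mathcal M$, and fix $c$. By Girsanov's theorem, the $\mathbb Q$-drift of $f(\xi_t)$ for $f\in C^2$ is $\mathcal Af(\xi_{t-})$, where
$$
\mathcal Af(x)=\tfrac12|w-\zeta|^2f''(x)+\mathfrak b f'(x)+\lambda\int\big[f(x+\log\phi)-f(x)\big]\phi\,d\nu
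$$
for some predictable $\mathfrak b$. The processes $DZe^{\xi}$ and $DZe^{-\xi}$ are deterministic multiples of $Z^2$ and $D^2$. Hence (3.4) gives $\mathcal Ae^{\pm x}=n^\pm e^{\pm x}$, with
$$
n^+\ge\varepsilon+k-\underline k,\qquad n^-\ge\varepsilon+\overline k-k. \tag{3.7}
$$
Both are equalities for the pair of Lemma 3.4.

We will integrate drift inequalities under $\mathbb Q$. This is justified whenever the function and the bound on its drift are $O(\cosh x)$ uniformly on $[0,T]$. Indeed, after localization the expectations can be written under $\mathbb P$, where $DZ\cosh\xi$ is dominated by a multiple of $\sup_t(D_t^2+Z_t^2)$.

The next lemma is the key estimate. It shows that the claims force $\xi$ to spread, whatever the market does.

**Lemma 3.5.** *Let $f\in C^2(\mathbb R)$ be even, with $h:=f''-|f'|\ge0$. Then*
$$
\mathcal Af(x)\ge\varepsilon|f'(x)|+\frac{\kappa}{2(1+\delta)}\min_{[x,x+\delta]}h .
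$$

**Proof:** Use the upper signs below if $x>0$ and the lower signs if $x\le0$. Since $f$ is even and convex, $|f'(x)|=\pm f'(x)$. Write
$$
f(x+j)=f(x)+|f'(x)|\,(e^{\pm j}-1)+J(j).
$$
Then $J(0)=J'(0)=0$ and $(J''\mp J')(j)=(f''\mp f')(x+j)$. Thus
$$
J(j)=\pm\int_0^j(f''\mp f')(x+z)\,\big(e^{\pm(j-z)}-1\big)dz, \tag{3.8}
$$
and the linearity of $\mathcal A$ gives
$$
\mathcal Af(x)=n^\pm|f'(x)|+\tfrac12|w-\zeta|^2h(x)+\lambda\int\phi\,J(\log\phi)\,d\nu. \tag{3.9}
$$
By (3.7), the first two terms add up to at least $\varepsilon|f'(x)|$.

Let $h_*=\min_{[x,x+\delta]}h$. Since $f''\mp f'\ge h\ge0$ everywhere, $J$ is nonnegative. For $0\le z\le j$ we have $e^{j-z}-1\ge1-e^{z-j}$. Hence, for either sign and every $\phi>0$,
$$
\phi J(\log\phi)\ge h_*\int_0^{\log(1+\delta)}(\phi-e^z)^+dz\ge\frac{h_*}{1+\delta}\int_0^\delta(\phi-1-s)^+ds .
$$
As $u^*y\le\delta$, the last integral is at least
$$
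\int_0^{u^*y}(\phi-1-s)\,ds=u^*y(\phi-1)-\tfrac12(u^*y)^2 .
$$
By (3.4), the integral of this expression against $\lambda\nu$ is at least $u^*b-\kappa/2=\kappa/2$. □

Set
$$
\kappa_\delta=\frac{\kappa}{1+\delta},\qquad \rho=\frac{(\Delta-\kappa)^+}{\kappa_\delta},\qquad c_*=\frac{\kappa_\delta}{8(1+\rho)} .
$$

**Lemma 3.6.** *For every test pair of a market in $\mathcal M$, every $c$ and every $t\le T$,*
$$
\mathbb E^{\mathbb Q}\cosh\xi_T\ge e^{\varepsilon(T-t)}\,\mathbb E^{\mathbb Q}\cosh\xi_t,\qquad \mathbb E^{\mathbb Q}\cosh\xi_T\ge1+c_*I(T).
$$

**Proof:** The first inequality holds because $\mathcal A\cosh\ge\varepsilon\cosh$ by (3.7).

For the second, take $f(x)=e^{|x|}-1-|x|$. This function is $C^2$, with $h\equiv1$ and $|f'|=f+|x|$. Lemma 3.5 gives $\mathcal Af\ge\varepsilon(f+|x|)+\kappa_\delta/2$. We claim that
$$
\mathcal Af\ge\varepsilon(1+\rho)f+\kappa_\delta/4 .
$$
This is immediate if $\varepsilon\ge0$, since then $\rho=0$. If $\varepsilon<0$, it follows from
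$$
|x|\le\frac{\rho x^2}2+\frac1{2\rho}\le\rho f(x)+\frac1{2\rho},\qquad \frac{|\varepsilon|}{2\rho}=\frac{\kappa_\delta}4 .
$$
Applying Itô's formula to $e^{\varepsilon(1+\rho)(T-t)}f(\xi_t)$, we obtain
$$
\mathbb E^{\mathbb Q}f(\xi_T)\ge\frac{\kappa_\delta}4\int_0^Te^{\varepsilon(1+\rho)s}ds=2c_*I\big((1+\rho)T\big)\ge2c_*I(T).
$$
It remains to note that $\cosh x\ge1+f(x)/2$. □

## 4 Solution to the problem (2.5)

We begin with the least favourable markets.

**Theorem 4.1.** *For all $T>0$ and $\Delta\ge0$,*
$$
1+c_*I(T)\ \le\ \underline{\mathcal G}(T)\ \le\ 1+\frac\kappa2I(T).
$$
*The upper bound holds at all horizons for one and the same market, which depends only on the claims. Consequently, as $T\to\infty$,*
$$
\inf_{\mathcal M}\ \log\frac{1+S^2}{1+S_\circ^2}=
\begin{cases}
(\kappa-\Delta)T+O(1),&\Delta<\kappa,\\
2\log T+O(1),&\Delta=\kappa,\\
O(1),&\Delta>\kappa.
\end{cases}
$$

**Proof:** The lower bound follows from Lemmas 3.3 and 3.6. For the upper bound, solve (3.6) with the feedback
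$$
k_t=\underline k+\frac{\Delta}{1+e^{2\xi_{t-}}}. \tag{4.1}
$$
Between claims this is an ordinary differential equation with a bounded Lipschitz right side, and it does not involve $T$. Take the standard market of $k$ and the pair of Lemma 3.4. The equalities in (3.7) give, at $x=\xi_{t-}$,
$$
\mathcal A\cosh x=\varepsilon\cosh x+\tfrac12\big[(k-\underline k)e^x+(\overline k-k)e^{-x}\big]
=\varepsilon\cosh x+\frac{\Delta}{2\cosh x}\le\varepsilon(\cosh x-1)+\frac\kappa2 .
$$
Itô's formula for $e^{\varepsilon(T-t)}(\cosh\xi_t-1)$ yields $\mathbb E^{\mathbb Q}\cosh\xi_T\le1+\kappa I(T)/2$. Lemma 3.4 completes the proof. □

In the market (4.1), a claim raises $\xi$ and so lowers the Sharpe ratio of the stocks. If $\Delta>\kappa$, this keeps $\mathcal G\le\Delta/(\Delta-\kappa)$ at every horizon.

The next theorem closes the gap between the two constants when $\delta$ is small. The usual diffusion scaling multiplies $\lambda$ by $M$ and divides the claims and loadings by $\sqrt M$. It leaves $\kappa$ unchanged and divides $\delta$ by $\sqrt M$.

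**Theorem 4.2.** *Let $B$ be a one-dimensional Brownian motion, and set*
$$
\Psi(T)=\mathbb E\cosh\Big(\max_{0\le t\le T}\big(\sqrt\kappa\,B_t-\tfrac12\Delta t\big)\Big).
$$
*There are constants $C,\delta_0>0$, depending only on $\Delta/\kappa$, such that whenever $\delta\le\delta_0$,*
$$
\sup_{T>0}\Big|\frac{\underline{\mathcal G}(T)}{\Psi(T)}-1\Big|\le C\delta .
$$
*Moreover, as $T\to\infty$,*
$$
\Psi(T)\sim
\begin{cases}
\dfrac{2\kappa-\Delta}{2(\kappa-\Delta)}\,e^{(\kappa-\Delta)T/2},&\Delta<\kappa,\\[2mm]
\kappa T/4,&\Delta=\kappa,\\[1mm]
\dfrac{\Delta^2}{\Delta^2-\kappa^2},&\Delta>\kappa.
\end{cases}
$$

The proof is given in Appendix A. The most favourable markets show no transition.

**Theorem 4.3.** *For all $T>0$ and $\Delta\ge0$,*
$$
\frac{\sqrt{\eta_r/(2+\eta_r)}}{1+(1+\beta)\delta}\;e^{(\kappa+\Delta)T/2}\ \le\ \overline{\mathcal G}(T)\ \le\ e^{(\kappa+\Delta)T/2}.
$$

**Proof:** By (2.2), the proportional strategy $(\operatorname{Proj}\theta,0)$ gives $p_\circ\le e^{-\underline kT}$. Together with (3.2), this proves the upper bound.

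For the lower bound, let
$$
\tau=\inf\Big\{t\ge0:\sum_{i\le N_t}Y_i>(1+\eta_r/2)\lambda b_Yt\Big\}.
$$
This is a ruin time with zero initial capital and loading $\eta_r/2$. The classical formula [1] gives $\mathbb P(\tau<\infty)=1/(1+\eta_r/2)$. Take the standard market with $k=\underline k$ up to time $\tau$ and $k=\overline k$ afterwards.

Let $D$ be a shortfall with $q\equiv0$ and a positive lower bound. The process $W$ remains a Brownian motion if all claims are revealed at time $0$. So $D_t^2e^{\int_0^tk\,ds}$ is a submartingale in the enlarged filtration as well. Conditioning on the claims and taking the infimum over $D$, as in Lemma 3.3, gives
$$
p_\circ\ge\mathbb E\,e^{-\int_0^Tk\,ds}\ge\frac{\eta_r}{2+\eta_r}\,e^{-\underline kT}.
$$

Next let the insurer use $w=\theta$, with $u=u_1:=(\kappa+\Delta)/b$ up to time $\tau$ and $u=u^*$ afterwards. Up to $\tau'=\tau\wedge T$, her shortfall is a product of two independent factors. One is a geometric Brownian motion with second moment $e^{-\underline kt}$. The other is
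$$
e^{-u_1(b+\lambda b_Y)t}\prod_{i\le N_t}(1+u_1Y_i)\le(1+u_1y^*)\,e^{-u_1bt/2},\qquad t\le\tau .
$$
Here we used $1+x\le e^x$ for the claims strictly before $\tau$. After $\tau$, her squared shortfall has growth rate $-\overline k-\kappa$. Hence
$$
P_0\le(1+u_1y^*)^2\,\mathbb E\,e^{-(u_1b+\underline k)\tau'-(\overline k+\kappa)(T-\tau')}=(1+u_1y^*)^2e^{-(\overline k+\kappa)T}.
$$
Since $u_1y^*=(1+\beta)\delta$, the result follows. □

## 5 The efficient reinsurance strategy

We now ask whether the insurer actually uses the business. By Theorem 2.1, she is fully reinsured exactly when $\hat u_t=0$. Put $j=\log(1+\eta_r)$.

**Theorem 5.1.**

*(i) In every market of $\mathcal M$, almost everywhere,*
$$
\hat u_t\ge\frac{b_Y}{\sigma_Y^2}\big((1+\eta_r)e^{-\Delta(T-t)}-1\big).
$$
*In particular, $\hat u_t>0$ when $\Delta(T-t)<j$.*

*(ii) In every market of $\mathcal M$, $\mathbb E\int_{t_1}^{t_2}\hat u_t\,dt>0$ whenever $0\le t_1<t_2\le T$.*

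*(iii) Suppose $\Delta T>j$. Let $0\le\bar u<u^*$, and let $u$ be any predictable process with values in $[0,\bar u]$. Then there are a market in $\mathcal M$ and a stopping time $0<\tau<T$ such that the market coefficients are constant on $[0,\tau]$,*
$$
\hat u_t=u_t\mathbf 1_{\{t\le\tau\}}+u^*\mathbf 1_{\{t>\tau\}},\qquad\text{and}\qquad \mathbb P(T-\tau>s)\le Ce^{-\Delta s/2}\quad(s\ge0).
$$
*The constant $C$ depends on $\bar u$, the band and the insurance parameters, but not on $T$ or $u$.*

**Proof:** (i) At a claim of size $y$, $P_t=P_{t-}R_t(y)$. By the compensation formula, the bounds (3.2) therefore hold for $P_{t-}R_t(y)$, for $dt\otimes d\mathbb P\otimes d\nu$-almost all $(t,\omega,y)$. So $R_t\le e^{\Delta(T-t)}$. Insert this in (2.4).

(ii) Otherwise, (2.4) gives $\lambda\int y(R_t-1)d\nu\ge b$ almost everywhere on $(t_1,t_2)\times\Omega$. For $M>0$, pass to the equivalent probability under which $W$ is unchanged and $\gamma$ has compensator $(1+My)\lambda\nu(dy)dt$. By (2.3), the bounded process $P$ then has growth rate at least $Mb$ on $(t_1,t_2)$. Using (3.2), we get $1\ge e^{Mb(t_2-t_1)-(\overline k+\kappa)T}$. This is false for large $M$.

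(iii) Put
$$
R_t=\frac{(1+\eta_r)b_Y}{b_Y+\sigma_Y^2u_t}\in(1,1+\eta_r],\qquad \chi_t=\lambda\sigma_Y^2u_t^2R_t .
$$
For this $R$, which does not depend on $y$, formula (2.4) returns $u_t$. As a function of $u_t$, the quantity $\chi_t$ is strictly increasing and equals $\kappa$ at $u^*$. So $\chi\le\kappa-c_1$ for some $c_1>0$ determined by $\bar u$.

Since $\Delta>0$, we have $k_0>0$. Define
$$
l(x)=L\min\{x^-,1\},\qquad\text{where }\ 2\sqrt{k_0}\,L=\kappa+\lambda\eta_r+c_1 .
$$
With $\sigma=(I_m,0)$, let $\Theta$ be the strong solution, starting at $-j/2$, of the Lipschitz equation
$$
d\Theta=\Big(2\sqrt{k_0}\,l(\Theta)+\tfrac12l(\Theta)^2+\chi-\kappa-\lambda(R-1)\Big)dt+l(\Theta_-)\,\mathbf e^\top\sigma\,dW+\log R\;dN .
$$
Itô's formula gives
$$
\mathsf g[e^\Theta]=2\sqrt{k_0}\,l+l^2+\chi-\kappa,\qquad \mathsf g[e^{-\Theta}]\le-2\sqrt{k_0}\,l+\kappa+\lambda\eta_r. \tag{5.1}
$$
Let
$$
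\tau=\inf\big\{t\ge0:\ \Theta_t\le-\tfrac12\Delta(T-t)\ \text{ or }\ \Theta_t\ge\tfrac12\Delta(T-t)-j\big\}.
$$
The assumption $\Delta T>j$ gives $0<\tau\le T-j/\Delta$. All jumps of $\Theta$ lie in $[0,j]$, so
$$
\tfrac12\Delta(T-\tau)-j\le|\Theta_\tau|\le\tfrac12\Delta(T-\tau). \tag{5.2}
$$

Take the standard market with $k_t=k_0$ for $t\le\tau$ and $k_t=k_0-\Theta_\tau/(T-\tau)$ for $t>\tau$. It belongs to $\mathcal M$ by (5.2). Define
$$
P_t=\begin{cases}\exp\big(\Theta_t-(k_0+\kappa)(T-t)\big),&t\le\tau,\\ \exp\big(-(k_t+\kappa)(T-t)\big),&t>\tau.\end{cases}
$$
The two pieces match at $\tau$, $P_T=1$, and $P$ obeys the bounds (3.2). Up to $\tau$, $P$ has jump factor $R$ and diffusion coefficient $\ell=l(\Theta_-)\sigma^\top\mathbf e$. Since $\theta+\ell\in\mathcal C$, (5.1) gives
$$
\mathsf g[P]=(\sqrt{k_0}+l)^2+\chi=|\hat w|^2+\chi .
$$
After $\tau$, $P$ has jump factor $1$, no diffusion part, and growth rate $k+\kappa$. Thus $P$ solves (2.3). By the uniqueness in Theorem 2.1, $\hat u$ has the stated form.

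It remains to estimate $\tau$. By (5.1), $\mathsf g[e^\Theta]\le-c_1$ when $\Theta\ge0$, and $\mathsf g[e^{-\Theta}]\le-c_1$ when $\Theta\le-1$. Both rates are bounded. So the drift of $\cosh\Theta$ is at most $C_1-c_1\cosh\Theta$ for a constant $C_1$, and $\mathbb E\cosh\Theta_t$ is bounded uniformly in $t$, $T$ and $u$.

For each $t_0\in[0,T]$, the process $\cosh\Theta_t+C_1(t_0+1-t)$ is a nonnegative supermartingale on $[t_0,(t_0+1)\wedge T]$. By the maximal inequality, $|\Theta|$ reaches a level $z$ in that interval with probability at most $C_2e^{-z}$. Splitting $[0,T-s]$ into intervals of length at most one and using (5.2), we get
$$
\mathbb P(T-\tau>s)\le\sum_{i\ge0}C_2\,e^{\,j-\Delta(s+i)/2}=Ce^{-\Delta s/2}.\qquad\square
$$

**Remark 5.2.** Take $u\equiv0$ in (iii). This shows that the constant $j$ in (i) cannot be improved. It also shows that, for every $\Delta>0$, the expected time during which the insurer retains any risk can stay bounded as $T\to\infty$. If $\Delta<\kappa$, Theorem 4.1 says that the business is nevertheless exponentially valuable in these same markets. A large improvement of the frontier therefore does not mean that the business is written for long on typical paths.

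## 6 Concluding remarks

A stock market that reacts to claims only through its coefficients can keep the value of the insurance business bounded precisely when its squared Sharpe ratio may vary by more than $\kappa$. Any positive amount of variation can change the efficient retention over almost all of a long horizon.

Three questions remain open.

1. For a fixed claim distribution, we have determined $\underline{\mathcal G}$ only up to a constant factor, which tends to one as $\delta\to0$. Does $\underline{\mathcal G}(T)/T$ converge when $\Delta=\kappa$, and to what?
2. The markets in Theorem 5.1(iii) depend on $T$ and on $W$. Which retention rules can be efficient in a fixed stationary market driven only by the claims?
3. Does the critical term $2\log T$ persist for unbounded claims with finite variance?

## Appendix A. Proof of Theorem 4.2

Throughout, $\delta\le1$, and $C$ denotes constants that depend only on $\beta$. Let $U_s=\sqrt\kappa\,B_s-\Delta s/2$. Its density $\varphi_s$ satisfies
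$$
\varphi_s(-z)=e^{\beta z}\varphi_s(z). \tag{A.1}
$$

**Step 1: the test function.** Let $v_0(z)=\sinh z$ for $z\ge0$ and $v_0(z)=e^{\beta z}\sinh z$ for $z<0$. This is a $C^1$ function. Put $v(s,x)=\mathbb E\,v_0(x+U_s)$. Then $v$ and $v_x$ are continuous on $[0,\infty)\times\mathbb R$, and
$$
v_s=\tfrac\kappa2v_{xx}-\tfrac\Delta2v_x\quad(s>0),\qquad v(s,0)=0,
$$
the latter by (A.1). Optional stopping gives, for $x\ge0$,
$$
v(s,x)=\mathbb E\Big[\sinh(x+U_s);\ x+\min_{t\le s}U_t>0\Big].
$$
Both the event and $e^{-x}\sinh(x+U_s)$ increase with $x$, and the latter is positive on the event. Hence $v\ge0$ and $v_x-v\ge0$ for $x\ge0$.

Define
$$
f(s,x)=1+\frac\kappa2\int_0^sv_x(t,0)\,dt+\int_0^{|x|}v(s,z)\,dz .
$$
This function is $C^{1,2}$, even in $x$, and minimal at $x=0$. It is $O(\cosh x)$ for bounded $s$, and $f(0,x)=\cosh x$. With $h=f_{xx}-|f_x|=(v_x-v)(s,|x|)\ge0$, the equation for $v$ gives
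$$
f_s=\tfrac\kappa2f_{xx}-\tfrac\Delta2|f_x|=\varepsilon|f_x|+\tfrac\kappa2h. \tag{A.2}
$$
Apply Itô's formula to $f(T-t,\,U_t-\min_{s\le t}U_s)$, using $f_x(\cdot,0)=0$. By time reversal, $U_T-\min_{s\le T}U_s$ has the law of $\max_{s\le T}U_s$. Therefore $f(T,0)=\Psi(T)$.

**Step 2: estimates on $h$.** For $x\ge0$, $h(s,x)=\mathbb E\,h_0(x+U_s)$, where
$$
h_0(z)=v_0'(z)-v_0(z)=\begin{cases}e^{-z},&z\ge0,\\ \frac\beta2e^{(\beta+1)z}+\frac{2-\beta}2e^{(\beta-1)z},&z<0.\end{cases}
$$
Let $\alpha=\min\{1/2,\beta-1\}\ge-1$. The function $h_0$ is continuous, and $|h_0(z)|+|h_0'(z)|\le Ce^{\alpha z}$ for $z\ne0$. Put
$$
H(s,x)=\exp\Big(\alpha^+|x|+\tfrac\kappa2\alpha(\alpha-\beta)s\Big).
$$
Since $\mathbb Ee^{\alpha U_s}=H(s,0)$, we obtain, for all $x\in\mathbb R$ and $0\le z\le\delta$,
$$
h(s,x)\le CH(s,x),\qquad |h(s,x+z)-h(s,x)|\le C\delta H(s,x),\qquad 0\le f_x(s,z)\le C\delta H(s,0). \tag{A.3}
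$$
The last bound uses $f_x(s,z)=\int_0^ze^{z-z'}h(s,z')\,dz'$.

For any test pair and any $c$, write $A=\mathbb E^{\mathbb Q}\cosh\xi_T$. We claim that
$$
\kappa\,\mathbb E^{\mathbb Q}\int_0^TH(T-t,\xi_t)\,dt\le CA. \tag{A.4}
$$
If $\beta\le1$, then $H(s,x)=e^{\varepsilon s}$ and $c_*\ge\kappa/16$. So (A.4) follows from the second inequality of Lemma 3.6. If $\beta>1$, then $0<\alpha\le1/2$ and
$$
H(s,x)\le\big(2e^{\varepsilon s}\cosh x\big)^\alpha e^{-\kappa\alpha(1-\alpha)s/2}.
$$
Jensen's inequality, the first inequality of Lemma 3.6 and $A\ge1$ give
$$
\mathbb E^{\mathbb Q}H(T-t,\xi_t)\le2A\,e^{-\kappa\alpha(1-\alpha)(T-t)/2}.
$$
Integrating in $t$ proves (A.4).

**Step 3: the lower bound.** By Lemma 3.5, (A.2) and (A.3), the $\mathbb Q$-drift of $f(T-t,\xi_t)$ is at least $-C\delta\kappa H(T-t,\xi_{t-})$. By (A.4),
$$
A\ge f(T,c)-C\delta A\ge\Psi(T)-C\delta A .
$$
Lemma 3.3 now gives $(1+C\delta)\,\underline{\mathcal G}(T)\ge\Psi(T)$.

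**Step 4: the upper bound.** Assume also that $\beta\delta\le2$. In (3.6), use the feedback
$$
k_t=\underline k\ \text{ if }\xi_{t-}>0,\qquad k_t=\overline k\ \text{ if }\xi_{t-}\le0 .
$$
Because $\eta_r\le\delta$, both values of the drift are strictly negative. So (3.6) has a pathwise solution that is piecewise linear and decreasing between claims. Take the standard market of $k$ and the pair of Lemma 3.4.

At $x=\xi_{t-}$, the coefficient $n^\pm$ in (3.9) equals $\varepsilon$, and $w=\zeta$. Consider the first factor of the integrand in (3.8). It equals $h$ if $x>0$, and $h+2(f_x)^+$ if $x\le0$. In both cases (A.3) bounds it by $h(s,x)+C\delta H(s,x)$ on $[x,x+\delta]$.

The kernel in (3.8) integrates to $\phi-1-\log\phi$ or to $\log\phi-1+1/\phi$. Since $\phi=1+u^*y$, each is at most $(u^*y)^2/2$. Using $\phi\le1+\delta$, we get
$$
\mathcal Af\le\varepsilon|f_x|+\tfrac\kappa2(1+\delta)(h+C\delta H)\le f_s+C\delta\kappa H .
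$$
By (A.4), $A\le\Psi(T)+C\delta A$. For small $\delta$, Lemma 3.4 gives $(1-C\delta)\,\underline{\mathcal G}(T)\le\Psi(T)$. Together with Step 3, this proves the uniform estimate.

**Step 5: asymptotics of $\Psi$.** We have $\Psi(T)=1+\frac\kappa2\int_0^Th(s,0)\,ds$. By (A.1) and the formula for $h_0$,
$$
\Psi(T)=1+\int_0^T\Big(\frac{2\kappa-\Delta}4\,\mathbb E\big[e^{U_s};U_s>0\big]+\frac{2\kappa+\Delta}4\,\mathbb E\big[e^{-U_s};U_s>0\big]\Big)ds .
$$
The second expectation tends to zero as $s\to\infty$. The first equals $e^{\varepsilon s}\,\mathbb P(U_s+\kappa s>0)$, which is asymptotic to $e^{\varepsilon s}$ when $\Delta\le\kappa$. In that case $\Psi(T)\sim(2\kappa-\Delta)I(T)/4$, which gives the first two formulas.

If $\Delta>\kappa$, then $\sup_{s\ge0}U_s$ is exponentially distributed with parameter $\beta>1$. Monotone convergence gives $\Psi(T)\to\beta^2/(\beta^2-1)$, which is the third formula. □

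## References

[1] S. Asmussen and H. Albrecher, *Ruin Probabilities*, 2nd ed., World Scientific, 2010.

[2] L. Bai and H. Zhang, Dynamic mean-variance problem with constrained risk control for the insurers, *Math. Methods Oper. Res.* 68 (2008), 181–205.

[3] N. Bäuerle, Benchmark and mean-variance problems for insurers, *Math. Methods Oper. Res.* 62 (2005), 159–165.

[4] V. E. Beneš, L. A. Shepp and H. S. Witsenhausen, Some solvable stochastic control problems, *Stochastics* 4 (1980), 39–83.

[5] C. Ceci, K. Colaneri and A. Cretarola, Optimal reinsurance and investment under common shock dependence between financial and actuarial markets, arXiv:2105.07524.

[6] A. Černý and J. Kallsen, On the structure of general mean-variance hedging strategies, *Ann. Probab.* 35 (2007), 1479–1531.

[7] C. Czichowsky and M. Schweizer, Cone-constrained continuous-time Markowitz problems, *Ann. Appl. Probab.* 23 (2013), 764–810.

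[8] P. Deng and S. Pang, Correlation ambiguity, diversification fragility, and insurance pricing, arXiv:2603.18969.

[9] L. P. Hansen and R. Jagannathan, Implications of security market data for models of dynamic economies, *J. Polit. Econ.* 99 (1991), 225–262.

[10] Y. Hu and X. Y. Zhou, Constrained stochastic LQ control with random coefficients, and application to portfolio selection, *SIAM J. Control Optim.* 44 (2005), 444–466.

[11] N. Ikeda and S. Watanabe, A comparison theorem for solutions of stochastic differential equations and its applications, *Osaka J. Math.* 14 (1977), 619–633.

[12] Z. Liang, J. Bi, K. C. Yuen and C. Zhang, Optimal mean-variance reinsurance and investment in a jump-diffusion financial market with common shock dependence, *Math. Methods Oper. Res.* 84 (2016), 155–181.

[13] R. C. Merton, An intertemporal capital asset pricing model, *Econometrica* 41 (1973), 867–887.

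[14] H. Pham, X. Wei and C. Zhou, Portfolio diversification and model uncertainty: a robust dynamic mean-variance approach, arXiv:1809.01464.

[15] Y. Sannikov, A continuous-time version of the principal-agent problem, *Rev. Econ. Stud.* 75 (2008), 957–984.

[16] X. Shi and Z. Q. Xu, Constrained mean-variance investment-reinsurance under the Cramér–Lundberg model with random coefficients, *ESAIM Control Optim. Calc. Var.* 30 (2024), article 61. Theorem numbers refer to arXiv:2406.10465.

[17] X. Shi and Z. Q. Xu, Constrained monotone mean-variance investment-reinsurance under the Cramér–Lundberg model with random coefficients, arXiv:2405.17841.
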